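# Bivariate Tail Dependence Is Determined by the Limit Law of a Single Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $n$ i.i.d. pairs $(X,Y)$ with continuous margins, take the pair with the largest $Y$ and let $\rho_n$ be the rank of its $X$. We prove that the tail copula exists if and only if $\rho_n$ converges in distribution on $\mathbb N\cup\{\infty\}$. The possible limits are exactly the mixtures of geometric laws, and an explicit formula recovers the tail copula from the mixing law. This identifies bivariate tail copulas with the probability measures on $[0,1]$, with no moment constraint. The same rank, computed in both directions, also describes asymptotic independence. If the odds of rank two against rank one converge, then the variables are asymptotically independent exactly when the two limits sum to at least one. Hidden regular variation holds exactly when, in addition, the odds of all ranks converge. As an application we obtain a test of tail symmetry with a finite-sample level bound for copulas that are symmetric near the upper corner. If the expected number of joint exceedances diverges, it is consistent against every asymmetric tail copula and every asymmetric hidden tail. No smoothness is assumed.

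*MSC:* Primary 62G32; secondary 60G70, 62G30, 40E05.
*Keywords:* asymptotic independence, concomitants, tail asymmetry, tail copula, Tauberian theorem.

## 1 Introduction

A simple way to ask whether two risks are linked in their extremes is to pick the worst day for one of them and see how that day ranks for the other. On the day of the year's highest storm surge, was the rainfall the heaviest of the year, the second heaviest, or ordinary? The question needs no model for the margins. It also has a direction, since exchanging the variables may change the answer.

Das and Liu (2026) turned such ranks into a directional measure, the Extreme Tail Association (ETA) coefficient. It combines the $X$-ranks of the $k$ observations with the largest $Y$, where $k\to\infty$. Other directional coefficients are studied by Gnecco et al. (2021), Garcin and Nicolas (2026) and Bücher and Krali (2026). Das and Liu close by asking which other functionals capture tail asymmetry, how asymmetric tails can be generated, and what direction could mean under asymptotic independence.

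Their theory starts from the existence of the tail copula and deduces the behavior of the ranks. Work on asymptotic independence proceeds in the same order, starting from hidden regular variation (Ledford and Tawn, 1997; Resnick, 2002; Lalancette et al., 2021). We prove the converse implications, and show that they need only the first rank. Both basic hypotheses of bivariate extreme value theory are equivalent to limit statements about the rank attached to the sample maximum.

### 1.1 The rank of the concomitant of the maximum

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. copies of $(X,Y)$. The margins $F_X,F_Y$ are continuous throughout. Ranks are counted from the top.

**Definition 1.1.** Let $\rho_{i,n}$ be the $X$-rank of the observation with the $i$th largest $Y$, and put $\rho_n=\rho_{1,n}$. Let $\rho_n'$ be the $Y$-rank of the observation with the largest $X$. Write
$$p_n(r)=\mathbb P(\rho_n=r),\qquad p_n'(r)=\mathbb P(\rho_n'=r).$$

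Let $U=1-F_X(X)$ and $V=1-F_Y(Y)$, and let $D(u,v)=\mathbb P(U\le u,V\le v)$ be the survival copula. When the limit exists, the *tail copula* and the *stable tail dependence function* are
$$\Lambda(x,y)=\lim_{t\to\infty}tD(x/t,y/t),\qquad \ell(x,y)=x+y-\Lambda(x,y),\qquad x,y\ge0 .$$
Existence of $\Lambda$ is equivalent to the copula of $(X,Y)$ lying in a max-domain of attraction (de Haan and Ferreira, 2006, Chapter 6). The population ETA coefficient is $\eta(X|Y)=3\int_0^1\Lambda(u,1)^2du$, and the asymmetry measure of Das and Liu is $\Delta=\eta(X|Y)-\eta(Y|X)$.

#### 1.1.1 Properties of the rank and earlier work

1. The probability that the two maxima occur together is $p_n(1)=p_n'(1)$. For $r\ge2$ the two directions can differ.

2. Put $S=U+V-D(U,V)$. Conditioning on the observation with the largest $Y$ gives
$$p_n(r)=n\binom{n-1}{r-1}\,\mathbb E\big[(U-D(U,V))^{r-1}(1-S)^{n-r}\big].\tag{1.1}$$
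Exact laws of concomitant ranks go back to David et al. (1977), and their asymptotic study to David and Galambos (1974).

3. The behavior of $p_n(1)$ under assumptions on the joint tail is treated by Gnedin (1993), Ledford and Tawn (1998), Hashorva and Hüsler (2005) and Dombry et al. (2018). The passage from a regular tail to limits of ranks follows these lines, and we regard it as routine. To our knowledge, the converses, the inversion formula and the criterion in Theorem 3.1 are new.

4. Formula (1.1) is nonlinear in $D$, which supplies both the integrand and the measure. Multivariate Tauberian theorems, such as those of Resnick and Samorodnitsky (2015), therefore do not apply directly. We first recover an image of the tail measure and then decode it. The decoding adapts an idea of Kenyon et al. (2020), who describe limits of permutations by insertion measures.

Section 2 contains the characterization of the tail copula, the inversion formula, examples and a multivariate version. Section 3 treats asymptotic independence. Section 4 gives the consequences for estimation and testing, and Section 5 lists limitations and open questions. The proofs are collected in the Appendix.

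## 2 Recovering the tail copula from one rank

Convergence in distribution of ranks refers to the compact space $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. For $\rho_n$ it means that $p_n(r)$ converges for every finite $r$.

### 2.1 Existence of the tail copula

**Theorem 2.1.** *For every bivariate distribution with continuous margins, the following are equivalent.*

*(i) The tail copula exists.*

*(ii) $\rho_n$ converges in distribution.*

*(iii) $\rho_n'$ converges in distribution.*

*(iv) $(\rho_{1,n},\dots,\rho_{k,n})$ converges in distribution for every $k$.*

*In that case the limit law of $\rho_n$ determines $\Lambda$. In particular, $\Lambda$ is symmetric if and only if $\rho_n$ and $\rho_n'$ have the same limit law.*

*Proof.* See Appendix A. ∎

Thus the limit law in one direction determines both ETA coefficients and every other functional of $\Lambda$. Comparing the two directions detects every asymmetry of $\Lambda$, including those with $\Delta=0$. We can also say exactly how much of the law is needed.

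**Theorem 2.2.** *Let $\mathcal R\subset\mathbb N$ contain $1$.*

*(a) If $\sum_{r\in\mathcal R}1/r=\infty$ and $p_n(r)$ converges for each $r\in\mathcal R$, then the tail copula exists and is determined by these limits.*

*(b) If $\sum_{r\in\mathcal R}1/r<\infty$, there is a distribution with continuous margins and no tail copula for which $p_n(r)$ converges for each $r\in\mathcal R$.*

*Proof.* See Appendix A. ∎

### 2.2 The limit laws and their inversion

For a probability measure $\Pi$ on $[0,1]$, write $\Pi(t)=\Pi([0,t])$.

**Theorem 2.3.** *Suppose that $\Lambda$ exists, and let $\rho$ have the limit law of $\rho_n$.*

*(a) There is a unique probability measure $\Pi$ on $[0,1]$ such that*
$$\mathbb P(\rho=r)=\int\theta(1-\theta)^{r-1}\,\Pi(d\theta)\quad(r\in\mathbb N),\qquad \mathbb P(\rho=\infty)=\Pi(\{0\}).\tag{2.1}$$

*(b) For $0\le\theta<1$,*
$$\ell(b(\theta),\theta)=1,\qquad\text{where}\quad b(\theta)=\exp\Big\{-\int_0^\theta\frac{\Pi(t)}{1-t\,\Pi(t)}\,dt\Big\}.\tag{2.2}$$
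*On the rays that miss this curve, $\ell(x,y)=y$. By homogeneity, this specifies $\Lambda$.*

*(c) Every probability measure on $[0,1]$ arises from some tail copula. The map $\Lambda\mapsto\Pi$ is a homeomorphism, for locally uniform convergence of tail copulas and weak convergence of measures.*

*Proof.* See Appendix A. ∎

**Remark 1.** The usual spectral measure of a bivariate tail must satisfy a mean constraint, while $\Pi$ is unrestricted. Any family of laws on $[0,1]$ therefore generates a family of valid tail copulas through (2.2), and every asymmetric tail copula can be generated in this way.

### 2.3 Examples

**Example 2.4.** For $\delta>1$, take $\Pi(t)=t^{\delta-1}$. Then $b(\theta)=(1-\theta^\delta)^{1/\delta}$, which gives the Gumbel model $\ell(x,y)=(x^\delta+y^\delta)^{1/\delta}$. For instance, a copula is attracted to the Gumbel copula with $\delta=2$ if and only if $p_n(r)\to1/\{r(r+1)\}$ for all $r$.

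**Example 2.5.** A point mass at $a\in(0,1]$ gives $\Lambda(x,y)=\min(ax,y)$, the first example of Das and Liu. This is the tail copula of $X=\max\{aY,(1-a)\varepsilon\}$ with independent unit Fréchet variables $Y$ and $\varepsilon$. Here $\rho$ is geometric, while the limit of $\rho_n'$ takes only the values $1$ and $\infty$. The total variation distance between the two laws is $1-a$, whereas $|\Delta|=2a^2(1-a)\le8/27$.

**Example 2.6.** Let $X$ and $Y$ be two nodes of an acyclic linear structural model with positive coefficients. The noise variables are i.i.d., nonnegative, continuously distributed and regularly varying with index $\alpha$. The other nodes may be hidden.

Write $\beta_{hX}$ for the total effect of node $h$ on $X$, with $\beta_{XX}=1$. Put $a_h=\beta_{hX}^\alpha/\sum_i\beta_{iX}^\alpha$, and define $a_h'$ likewise for $Y$. The usual single-large-jump calculation gives $\Lambda(x,y)=\sum_h\min(a_hx,a_h'y)$. By (A.5) below, each $h$ with $a_h'>0$ contributes mass $a_h'$ to $\Pi$, at the point $1/\ell(a_h'/a_h,1)$, or at $0$ if $a_h=0$.

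Since $\beta_{hX}\ge\beta_{hY}\beta_{YX}$, the smallest of these points belongs to $h=Y$. If $a_Y>0$, the same inequality gives $\Lambda(a_Y'/a_Y,1)=1$. In either case the smallest point is $a_Y/a_Y'$. Hence
$$\lim_{r\to\infty}\mathbb P(\rho>r)^{1/r}=1-\frac{a_Y}{a_Y'}=1-\lim_{u\to\infty}\frac{\mathbb P(\beta_{YX}Y>u)}{\mathbb P(X>u)}.$$
In this model, the decay rate of one rank gives the standardized causal effect of $Y$ on $X$, whatever the hidden confounders. This is a rank form of the minimal-ratio principle of Gissibl et al. (2021).

### 2.4 More than two variables

Consider an i.i.d. sample in $\mathbb R^d$ with continuous margins $F_i$, and put $U_i=1-F_i(X_i)$ for a generic observation. Let $I\subset\{1,\dots,d\}$ with $|I|\ge2$, and select the observation that is largest in coordinate $j=\max I$. For nonempty $A\subset I\setminus\{j\}$, count the observations that exceed the selected one in the coordinates of $A$ and in no other coordinate of $I$. Let $\mathbf N_n^I$ be the vector of these counts. For $|I|=2$ it is a concomitant rank minus one.

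**Theorem 2.7.** *The limits $\Lambda_I(x)=\lim_{t\to\infty}t\,\mathbb P(U_i\le x_i/t,\ i\in I)$ exist for all $I$ if and only if $\mathbb P(\mathbf N_n^I=\mathbf k)$ converges for every $I$ and every vector $\mathbf k$ of nonnegative integers. These limiting probabilities determine all the $\Lambda_I$.*

*Proof.* See Appendix A. ∎

## 3 Behavior under asymptotic independence

The variables are *asymptotically independent* if $D(t,t)/t\to0$ as $t\downarrow0$. Then $\Lambda=0$, both ETA coefficients vanish and $\rho_n\to\infty$ in probability. The relative sizes of the $p_n(r)$ remain informative.

In this section we assume $D(t,t)>0$ for all $t>0$, so that $p_n(1)>0$. Define the *rank odds*, and the sum of the odds of rank two, by
$$\omega_{n,r}=\frac{p_n(r)}{p_n(1)},\qquad \omega_{n,r}'=\frac{p_n'(r)}{p_n(1)},\qquad \sigma_n=\omega_{n,2}+\omega_{n,2}'.$$

### 3.1 Deciding between the two regimes

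The next result makes no regular variation assumption.

**Theorem 3.1.** *Suppose that $D(t,t)>0$ for all $t>0$.*

*(a) If $\liminf_n\sigma_n\ge1$, then $X$ and $Y$ are asymptotically independent.*

*(b) If $\limsup_n\sigma_n<1$, then $\liminf_{t\downarrow0}D(t,t)/t>0$.*

*(c) If $\sigma_n\to\sigma\in[1,\infty)$, then $\log D(t,t)/\log t\to\sigma$ as $t\downarrow0$.*

*Proof.* See Appendix B. ∎

**Remark 2.** If $\Lambda$ exists and is nonzero, then $\sigma_n$ converges by Theorem 2.3, and its limit is below one by (a). Extremal dependence is usually reported through two coefficients, one for each regime (Coles et al., 1999). The single number $\sigma$ covers both. It equals $0$ for comonotone variables and $2$ for independent ones, and the change of regime occurs at the interior value $1$.

### 3.2 Hidden regular variation

We use the following form of hidden regular variation.

**(H)** As $t\downarrow0$, $D(t,t)/t\to0$, and $D(tx,ty)/D(t,t)$ has a finite limit $c(x,y)$ for all $x,y>0$.

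The function $c$ is then homogeneous of some order $\kappa\ge1$, and $1/\kappa$ is the coefficient of tail dependence of Ledford and Tawn.

**Theorem 3.2.** *Suppose that $D(t,t)>0$ for all $t>0$. Condition (H) holds if and only if $\omega_{n,2}'$ and all the $\omega_{n,r}$ have finite limits $\omega_2'$ and $\omega_r$, with $\omega_2+\omega_2'\ge1$.*

*In that case $\kappa=\omega_2+\omega_2'$, and there is a unique probability measure $H$ on $[0,1]$ with*
$$\omega_r=\frac{\Gamma(\kappa+r-1)}{\Gamma(\kappa)\,(r-1)!}\int q^{r-1}H(dq),\qquad r\in\mathbb N.\tag{3.1}$$
*The function $c$ is the constant multiple of $\int\min\{x/q,\,y/(1-q)\}^\kappa H(dq)$ for which $c(1,1)=1$. The limits $\omega_r'$ also exist, and $c$ is symmetric if and only if $\omega_r=\omega_r'$ for all $r$.*

*Proof.* See Appendix B. ∎

The pair $(\omega_2,\omega_2')$ is thus a directional summary that is meaningful in both regimes. In Example 2.5 it equals $(1-a,0)$. If $c(x,y)=x^{\kappa_1}y^{\kappa_2}$, it equals $(\kappa_1,\kappa_2)$. For the Gaussian copula with correlation $\varrho\in(-1,1)$, both entries are $1/(1+\varrho)$.

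## 4 Estimation and testing for tail asymmetry

Suppose that we observe $m$ independent blocks, each consisting of $n$ i.i.d. pairs. The copula is the same in all blocks. The continuous margins may change arbitrarily from one block to the next. Let $N_r$ and $N_r'$ count the blocks with $\rho_n=r$ and with $\rho_n'=r$.

Choose $\widehat\Pi$ to minimize
$$\sum_{r\ge1}2^{-r}\Big|\frac{N_r}m-\int\theta(1-\theta)^{r-1}\Pi(d\theta)\Big|$$
over all probability measures on $[0,1]$. Let $\widehat\Lambda$ be the tail copula that (2.2) assigns to $\widehat\Pi$.

We shall use the following condition. The product in it is the expected number of joint exceedances of the marginal $(1-1/n)$-quantiles.

**(E)** Either $\Lambda$ exists and is nonzero, or (H) holds. Moreover, $m,n\to\infty$ and $mnD(1/n,1/n)\to\infty$.

**Corollary 4.1.** *(a) If $\Lambda$ exists and $m,n\to\infty$, then $\widehat\Lambda\to\Lambda$ in probability, uniformly on $[0,1]^2$.*

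*(b) Under (E), $N_r/N_1$ and $N_r'/N_1$ converge in probability to the limiting odds. The rule that declares asymptotic dependence exactly when $N_2+N_2'<N_1$ is correct with probability tending to one, except possibly when (H) holds with $\kappa=1$.*

*Proof.* See Appendix C. ∎

The tests of tail symmetry of Bormann and Schienle (2020) and Das and Liu (2026) bootstrap the empirical tail copula, and are designed for asymptotic dependence. The following test compares the two ranks directly.

**Test at level $\alpha_0$.**

1. For each $2\le r\le\sqrt n$, let $K_r$ count the blocks in which exactly one of $\rho_n,\rho_n'$ equals $r$.
2. Compute the sign-test p-value $\pi_r=\mathbb P(|2B-K_r|\ge|N_r-N_r'|)$, where $B\sim\mathrm{Bin}(K_r,1/2)$ and the data are held fixed.
3. Reject if $\pi_r\le\alpha_0/\{r(r-1)\}$ for some $r$.

**Theorem 4.2.** *(a) If $D(u,v)=D(v,u)$ on $[0,\tau]^2$ for some $\tau\in(0,1]$, and $n\ge4/\tau^2$, then the probability of rejection is at most $\alpha_0+2me^{-n\tau/8}$. For a symmetric copula it is at most $\alpha_0$.*

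*(b) Assume (E). If $\Lambda$ is asymmetric, or if (H) holds and $c$ is asymmetric, then the probability of rejection tends to one.*

*Proof.* See Appendix C. ∎

## 5 Conclusion

For i.i.d. pairs with continuous margins, the limit law of one concomitant rank and the tail copula are equivalent objects. Each exists when the other does, and each can be computed from the other. Under asymptotic independence the rank odds play the same role for the hidden tail. Several questions remain.

1. Recovering $\Pi$ from (2.1) is a moment problem and is poorly conditioned. We claim no rate for $\widehat\Lambda$. The odds and the test avoid this inversion.
2. Theorem 3.1 is silent when $\liminf\sigma_n<1\le\limsup\sigma_n$.
3. The level bound in Theorem 4.2 requires symmetry near the corner. Symmetry of the limit alone would call for a condition on the rate of convergence.
4. Theorem 2.7 uses orthant counts. We do not know whether coordinatewise ranks suffice when $d\ge3$.
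5. Serial dependence is not covered. With clustering of extremes, the counts behind (1.1) need not be asymptotically Poisson.

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bormann, C. and Schienle, M. (2020). Detecting structural differences in tail dependence of financial time series. *J. Bus. Econom. Statist.* 38.

Bücher, A. and Krali, M. (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.

Coles, S., Heffernan, J. and Tawn, J. (1999). Dependence measures for extreme value analyses. *Extremes* 2.

Das, B. and Liu, X. (2026). Measuring extreme tail association. arXiv:2603.13614.

David, H. A. and Galambos, J. (1974). The asymptotic theory of concomitants of order statistics. *J. Appl. Probab.* 11.

David, H. A., O'Connell, M. J. and Yang, S. S. (1977). Distribution and expected value of the rank of a concomitant of an order statistic. *Ann. Statist.* 5.

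de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Dombry, C., Ribatet, M. and Stoev, S. (2018). Probabilities of concurrent extremes. *J. Amer. Statist. Assoc.* 113.

Garcin, M. and Nicolas, M. L. D. (2026). Directional dependence of extreme events. arXiv:2604.03215.

Gissibl, N., Klüppelberg, C. and Lauritzen, S. (2021). Identifiability and estimation of recursive max-linear models. *Scand. J. Stat.* 48.

Gnecco, N., Meinshausen, N., Peters, J. and Engelke, S. (2021). Causal discovery in heavy-tailed models. *Ann. Statist.* 49.

Gnedin, A. V. (1993). On multivariate extremal processes. *J. Multivariate Anal.* 46.

Hashorva, E. and Hüsler, J. (2005). Multiple maxima in multivariate samples. *Statist. Probab. Lett.* 75.

Kenyon, R., Král', D., Radin, C. and Winkler, P. (2020). Permutations with fixed pattern densities. *Random Structures Algorithms* 56.

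Lalancette, M., Engelke, S. and Volgushev, S. (2021). Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. *Ann. Statist.* 49.

Ledford, A. W. and Tawn, J. A. (1997). Modelling dependence within joint tail regions. *J. Roy. Statist. Soc. Ser. B* 59.

Ledford, A. W. and Tawn, J. A. (1998). Concomitant tail behaviour for extremes. *Adv. Appl. Probab.* 30.

Resnick, S. I. (2002). Hidden regular variation, second order regular variation and asymptotic independence. *Extremes* 5.

Resnick, S. I. (2007). *Heavy-Tail Phenomena*. Springer.

Resnick, S. I. and Samorodnitsky, G. (2015). Tauberian theory for multivariate regularly varying distributions with application to preferential attachment networks. *Extremes* 18.

## Appendix A: Proofs for Section 2

### A.1 Preliminaries

We use three classical facts.

- A positive measure on $[0,\infty)^d$ is determined by its Laplace transform on any nonempty open set where that transform is finite.
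- (Müntz.) If $0\in J\subset\{0,1,2,\dots\}$, the monomials $q^j$, $j\in J$, span a dense subspace of $C[0,1]$ if and only if $\sum_{j\in J\setminus\{0\}}1/j=\infty$.
- (Pickands; see de Haan and Ferreira, 2006, Chapter 6.) The bivariate stable tail dependence functions are exactly the convex, 1-homogeneous functions between $\max(x,y)$ and $x+y$. Each tail copula equals $2\int\min\{wx,(1-w)y\}Q(dw)$ for a unique probability measure $Q$ on $[0,1]$ with mean $1/2$, its spectral measure.

Let $\mathcal L$ be the set of functions on $[0,\infty)^2$ that vanish on the axes, are 2-increasing, and are 1-Lipschitz in each variable. By the Arzelà–Ascoli theorem, $\mathcal L$ is compact for locally uniform convergence. It contains
$$D_n(x,y)=n\,\mathbb P(U\le x/n,\ V\le y/n).$$
Each $L\in\mathcal L$ is the distribution function of a measure $\nu_L$ with no mass on the axes and with $\nu_L\{y\le s\}\le s$. Convergence in $\mathcal L$ implies vague convergence of these measures. Put
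$$g_L=x-L(x,y),\qquad \ell_L=y+g_L,\qquad P_r(L)=\int\frac{g_L^{r-1}}{(r-1)!}e^{-\ell_L}\,d\nu_L .$$
The function $\ell_L$ is nondecreasing in $x$ and is at least $\max(x,y)$.

**Lemma A.1.** *Let $a_n>0$ and $\mu_n=a_n^{-1}\mathbb P(n(U,V)\in\cdot\,)$. Suppose that, along a subsequence, $D_n\to L$, $\mu_n\to\mu$ vaguely on $[0,\infty)^2$, and $\mu_n([0,s]^2)\le C(1+s)^K$ for all $s$. Then along that subsequence*
$$\frac{p_n(r)}{na_n}\to\int\frac{g_L^{r-1}}{(r-1)!}e^{-\ell_L}\,d\mu .$$
*In particular, $D_n\to L$ implies $p_n(r)\to P_r(L)$. Also, $P_r$ is continuous on $\mathcal L$.*

*Proof.* By (1.1), $p_n(r)/(na_n)$ is the $\mu_n$-integral over $[0,n]^2$ of
$$\binom{n-1}{r-1}\Big(\frac{g_{D_n}}n\Big)^{r-1}\Big(1-\frac{\ell_{D_n}}n\Big)^{n-r}.$$
This function converges locally uniformly to the stated integrand. For $n\ge2r$ it is at most $z^{r-1}e^{-z/2}$, where $z=\max(x,y)$. The growth bound makes the integrals outside a large square uniformly small, which proves the convergence. The second claim is the case $a_n=1/n$, and the same truncation proves the third. ∎

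**Lemma A.2.** *Let $M_L$ be the image of $\nu_L$ under $(x,y)\mapsto(\ell_L(x,y),y)$. Then $M_L$ determines $L$.*

*Proof.* Fix $x$ and put $\gamma(y)=\ell_L(x,y)$. By monotonicity, $\ell_L(x',y)<\gamma(y)$ implies $x'\le x$, which in turn implies $\ell_L(x',y)\le\gamma(y)$. Hence for $J=(y_1,y_2]$,
$$M_L\{(s,y):s<\gamma(y),\,y\in J\}\le L(x,y_2)-L(x,y_1)\le M_L\{(s,y):s\le\gamma(y),\,y\in J\}.\tag{A.1}$$

Suppose that $M_{\tilde L}=M_L$, and put $\tilde\gamma(y)=\ell_{\tilde L}(x,y)$. Both functions are continuous and equal $x$ at $0$. Suppose that $\gamma(y_2)>\tilde\gamma(y_2)$, and let $y_1$ be the last point before $y_2$ at which they agree. Then $\gamma>\tilde\gamma$ on $J$. The lower bound in (A.1) for $L$ and the upper bound for $\tilde L$ give
$$L(x,y_2)-L(x,y_1)\ge\tilde L(x,y_2)-\tilde L(x,y_1).$$
Since $\gamma(y)=x+y-L(x,y)$, this says that $\gamma(y_2)\le\tilde\gamma(y_2)$, a contradiction. Exchanging $L$ and $\tilde L$ shows that $\gamma=\tilde\gamma$. ∎

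**Lemma A.3.** *Suppose that $p_n(r)\to p(r)$ for a given $r$. Then every limit point $L$ of $(D_n)$ satisfies*
$$\int_{\{\ell_L\le s\}}(g_L/\ell_L)^{r-1}\,d\nu_L=p(r)\,s,\qquad s>0.\tag{A.2}$$

*Proof.* If $D_{n_k}\to L$, then for every $t>0$,
$$D_{\lfloor tn_k\rfloor}\to L_t,\qquad L_t(x,y)=tL(x/t,y/t).\tag{A.3}$$
Lemma A.1 gives $P_r(L_t)=p(r)$ for all $t$. After a change of variables, this reads
$$\int g_L^{r-1}e^{-t\ell_L}\,d\nu_L=p(r)\frac{(r-1)!}{t^r}=p(r)\int_0^\infty s^{r-1}e^{-ts}\,ds.\tag{A.4}$$
So the image of the measure $g_L^{r-1}\nu_L$ under $\ell_L$ is $p(r)s^{r-1}ds$. Since $\nu_L\{\ell_L=0\}=0$, we may divide by $s^{r-1}$, which gives (A.2). ∎

### A.2 Proofs

**Proof of Theorem 2.2(a).** Let $L$ be a limit point of $(D_n)$. For each $s$, consider the finite measure $\nu_L\{\ell_L\le s,\ g_L/\ell_L\in\cdot\,\}$ on $[0,1]$. Equation (A.2) gives its moments of orders $r-1$, $r\in\mathcal R$. By Müntz's theorem they determine it.

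These measures determine $M_L$, because $y=\ell_L-g_L$. By Lemma A.2, the numbers $p(r)$, $r\in\mathcal R$, therefore determine $L$. So $(D_n)$ has only one limit point and, by compactness, converges. The Lipschitz property extends the convergence from integer $n$ to real $t$. ∎

**Proof of Theorem 2.1.** Lemma A.1 shows that (i) implies (ii). Theorem 2.2(a) with $\mathcal R=\mathbb N$ gives the converse and shows that the limit law determines $\Lambda$. Exchanging $X$ and $Y$ gives the equivalence with (iii) and the statement about symmetry.

Clearly (iv) implies (ii). Under (i), the point processes $\sum_i\delta_{n(U_i,V_i)}$ converge on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ to a Poisson process (Resnick, 2007, Chapter 6). Its finite first coordinates form a unit-rate Poisson process, and so do its finite second coordinates. Almost surely, each of these two sets is infinite, locally finite and free of ties. At such a configuration the first $k$ concomitant ranks are continuous $\overline{\mathbb N}$-valued functions, a point with $x=\infty$ having rank $\infty$. The continuous mapping theorem gives (iv). ∎

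**Proof of Theorem 2.3.** (a) For Borel sets $B\subset(0,1]$, define
$$\Pi(B)=\nu_\Lambda\{y\le1,\ y/\ell\in B\},\tag{A.5}$$
and place the remaining mass at $0$. By homogeneity, the image of $\nu_\Lambda$ under $(x,y)\mapsto(y,y/\ell)$ is $dy\,\Pi(d\theta)$ on $(0,\infty)\times(0,1]$. In these coordinates $\ell=y/\theta$ and $g_\Lambda=y(1-\theta)/\theta$. Integrating over $y$ in $P_r(\Lambda)$ gives (2.1). Uniqueness holds because $\mathbb P(\rho>r)=\int(1-\theta)^r\Pi(d\theta)$ gives all moments of $\Pi$.

(b) Put $\gamma(y)=\ell(1,y)$ and $\vartheta(y)=y/\gamma(y)$. We have
$$1/\vartheta(y)=1+\{1-\Lambda(1,y)\}/y.$$
So the locally Lipschitz function $\vartheta$ starts at $0$, tends to $1$, and increases strictly while it is below $1$. Where $\vartheta=1$, we have $\ell(1,y)=y$.

Apply (A.1) with $x=1$ and use the product form from (a). This gives
$$\Pi([0,\vartheta(y)))\le\gamma'(y)\le\Pi([0,\vartheta(y)])\qquad\text{for almost every }y.$$
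Since $\Pi$ has countably many atoms, $\gamma'=\Pi(\vartheta)$ almost everywhere on $\{\vartheta<1\}$. On that set $\vartheta'=\{1-\vartheta\Pi(\vartheta)\}/\gamma$, and therefore
$$(\log\gamma)'=\frac{\Pi(\vartheta)}{1-\vartheta\Pi(\vartheta)}\,\vartheta'\qquad\text{almost everywhere.}$$
Integrating from $0$, where $\gamma=1$, gives $\gamma=1/b(\vartheta)$. Hence $\ell(b(\vartheta),\vartheta)=\ell(1,y)/\gamma(y)=1$.

(c) Let $\Pi$ be any probability measure on $[0,1]$, and define $b$ by (2.2). For $0\le\theta<1$ put $y(\theta)=\theta/b(\theta)$. Almost everywhere,
$$y'=\frac1{b\,(1-\theta\Pi)},\qquad\Big(\frac1b\Big)'=\frac{\Pi}{b\,(1-\theta\Pi)}.$$
So $\gamma(y(\theta))=1/b(\theta)$ defines a locally Lipschitz function with $\gamma(0)=1$ and $\gamma(y)\ge y$. Its derivative $\Pi(\theta)$ is nondecreasing and lies in $[0,1]$. If $y(1-)<\infty$, extend $\gamma$ continuously by $\gamma(y)=y$ for $y\ge y(1-)$.

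Then $\gamma$ is convex and $\max(1,y)\le\gamma(y)\le1+y$. By Pickands' characterization, $\ell(x,y)=x\gamma(y/x)$ is a stable tail dependence function. For $\theta<1$, convexity shows that $b(\theta)$ is the only solution $x$ of $\ell(x,\theta)=1$. By (b), the mixing measure of this $\ell$ produces the same function $b$. Differentiating $\log b$ shows that it equals $\Pi$.

Finally, the tail copulas form a compact space, and so do the probability measures on $[0,1]$. Each space is mapped continuously and injectively to the sequences $(\mathbb P(\rho=r))_{r\in\mathbb N}$, and the two images coincide. This proves the homeomorphism. ∎

**Proof of Theorem 2.2(b).** By Müntz's theorem and the Hahn–Banach theorem, some nonzero signed measure on $[0,1]$ annihilates $(1-\theta)^{r-1}$ and $(1-\theta)^r$ for all $r\in\mathcal R$. Its total mass is zero because $1\in\mathcal R$. Its normalized positive and negative parts are distinct probability measures $\Pi_0,\Pi_1$ for which (2.1) agrees on $\mathcal R$.

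Let $\Lambda_a$ correspond to $(1-a)\Pi_0+a\Pi_1$, and let $Q_a$ be its spectral measure. For $r\in\mathcal R$, the number $P_r(\Lambda_a)$ does not depend on $a$. The map $a\mapsto Q_a$ is weakly continuous, by Theorem 2.3(c), compactness and uniqueness of spectral measures.

Put $a(u)=\sin^2\log\log(eu)$ for $u\ge1$. Let $R$ be standard Pareto, and given $R$ let $W\sim Q_{a(R)}$. Let $(X,Y)$ be $2R(W,1-W)$ plus an independent standard normal vector. Its margins are continuous, and both tails are asymptotic to $1/u$.

For fixed $u>0$ we have $a(nu)-a(n)\to0$. So along any subsequence with $a(n)\to a$, dominated convergence gives
$$n\,\mathbb P(X>n/x,\ Y>n/y)\to\int_0^\infty Q_a\{w:2uwx>1,\ 2u(1-w)y>1\}\frac{du}{u^2}=\Lambda_a(x,y).$$
Thus the limit points of $(D_n)$ are exactly the $\Lambda_a$, $0\le a\le1$, and there is no tail copula. By Lemma A.1, $p_n(r)$ converges for each $r\in\mathcal R$. ∎

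**Proof of Theorem 2.7.** Take a subsequence along which $n\mathbb P(U_i\le x_i/n,\ i\in J)$ converges locally uniformly, to $L_J$ say, for every nonempty $J$. Fix $I$, let $j=\max I$, and let $\nu_I$ be the measure on $[0,\infty)^I$ with distribution function $L_I$. Put
$$g_A=\sum_{A\subset J\subset I}(-1)^{|J\setminus A|}L_J .$$
This is the limit of $n$ times the probability that $U_i\le x_i/n$ holds for $i\in A$ and fails for $i\in I\setminus A$.

Conditioning on the selected observation gives a multinomial version of (1.1). The argument of Lemma A.1, with $z=\max_{i\in I}x_i$, yields
$$\mathbb P(\mathbf N_n^I=\mathbf k)\to\int e^{-x_j}\prod_A\frac{g_A^{k_A}e^{-g_A}}{k_A!}\,d\nu_I\tag{A.6}$$
along the subsequence. This proves necessity.

Conversely, suppose that all these probabilities converge. By Theorem 2.1 the bivariate tail copulas exist. So
$$g_i:=\sum_{A\ni i}g_A=x_i-\Lambda_{\{i,j\}}(x_i,x_j)$$
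does not depend on the subsequence. Take $u_i>0$ with $\sum_iu_i<1$, multiply the limit in (A.6) by $\prod_A(1-\sum_{i\in A}u_i)^{k_A}$, and sum over $\mathbf k$. Doing the same along the rescaled subsequences of (A.3), we find that the limiting probabilities determine
$$t\int\exp\Big\{-tx_j-t\sum_{i\in I\setminus\{j\}}u_ig_i\Big\}\,d\nu_I\qquad\text{for all }t>0 .$$
They therefore determine the image of $\nu_I$ under $x\mapsto(x_j,(g_i)_i)$.

As a function of $x_i$, $g_i$ is convex. It vanishes on an interval $[0,w_ix_j]$ and increases strictly afterwards. On the open set $\{x_i<w_ix_j\}$ the bivariate tail copula equals $x_i$, so this set is null for the bivariate tail measure and hence for $\nu_I$. Thus $x_i$ is, $\nu_I$-almost everywhere, a fixed function of $(g_i,x_j)$. So $\nu_I$ is determined, all limit points coincide, and $\Lambda_I$ exists. ∎

## Appendix B: Proofs for Section 3

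### B.1 Preliminaries

Write $\psi(t)=D(t,t)$, $f_n=p_n(1)$ and $h_n=f_n/n=\mathbb E(1-S)^{n-1}$. The variable $Z=\max(U,V)$ has distribution function $\psi$ and satisfies $Z\le S\le2Z$. For every $s>0$,
$$e^{-1}n\,\psi\big(1/(2n)\big)\le f_n\le n\,\psi(s/n)+2e^{-s}.\tag{B.1}$$
For the lower bound, restrict the expectation to $\{Z\le1/(2n)\}$. For the upper bound, use $n\mathbb E[(1-U)^{n-1};U>s/n]\le e^{-s}$ and its analogue for $V$. By (B.1), $f_n\to0$ if and only if $\psi(t)/t\to0$. Likewise, $\liminf f_n>0$ if and only if $\liminf\psi(t)/t>0$.

For $n\ge2$ put
$$e_n=\mathbb P(\rho_{1,n}=1,\ \rho_{2,n}=2)=n(n-1)\mathbb E[D(U,V)(1-S)^{n-2}],$$
and let $\delta_n=e_n/f_n\in[0,1]$. We have $h_{n-1}-h_n=\mathbb E[S(1-S)^{n-2}]$. Writing $S=(U-D)+(V-D)+D$, with $D=D(U,V)$, gives the exact recursions
$$\frac{h_{n-1}}{h_n}=1+\frac{\sigma_n+\delta_n}{n-1},\qquad \frac{f_{n-1}}{f_n}=1+\frac{\sigma_n+\delta_n-1}{n}.\tag{B.2}$$

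**Lemma B.1.** *If $(\sigma_n)$ is bounded, there are constants $C,K$ such that, for $n\ge4$ and $s>0$,*
$$\psi(s/n)\le C(1+s)^Kh_n\qquad\text{and}\qquad\delta_n\le Cf_n .$$

*Proof.* Let $K=1+\sup_n\sigma_n$. By (B.2) and Bernoulli's inequality, $h_j\le(n/j)^Kh_n$ for $1\le j\le n$. By (B.1), $\psi(1/(2j))\le eh_j$.

For $s\le1/2$, take $j=n$. For $1/2<s\le n/2$, take $j=\lfloor n/(2s)\rfloor\ge n/(4s)$. For $s>n/2$, use $\psi\le1=h_1\le n^Kh_n$. This proves the first bound.

Since $D(U,V)\le\psi(Z)$, splitting according to the value of $\lceil nZ\rceil$ gives
$$e_n\le n^2\sum_{i\ge1}\psi(i/n)^2e^{-(i-1)/2}\le C'f_n^2,$$
which proves the second. ∎

### B.2 Proofs

**Proof of Theorem 3.1.** (a) Suppose that $\limsup f_n>2\epsilon>0$. Choose $s$ with $2e^{-s}\le\epsilon/2$, and an integer $J\ge4s/\epsilon$. We first show that, for $j\ge2$,
$$f_j\ge\epsilon\ \text{ and }\ f_{Jj}\ge\epsilon\quad\Longrightarrow\quad\delta_j\ge c_0:=\epsilon^2/(8J).\tag{B.3}$$
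By (B.1), $\psi(\epsilon/(4j))\ge\psi(s/(Jj))\ge\epsilon/(2Jj)$. The event $\{\min(U,V)\le\epsilon/(4j)\}$ contributes at most $\epsilon/2$ to $f_j$. Outside this event, $D(U,V)\ge\psi(\epsilon/(4j))$. Therefore
$$\delta_j\ge e_j\ge(j-1)\frac{\epsilon}{2Jj}\Big(f_j-\frac\epsilon2\Big)\ge c_0 .$$

Now fix $N>J$, and let $n\to\infty$ through values with $f_n>2\epsilon$. Since $\liminf\sigma_j\ge1$, the recursion (B.2) gives $f_j\ge(1-o(1))f_n\ge\epsilon$, uniformly for $n/N\le j\le n$. By (B.3), $\delta_j\ge c_0$ for $n/N\le j\le n/J$. A second use of (B.2) gives
$$1\ge f_{\lceil n/N\rceil}\ge(1-o(1))\,2\epsilon\,(N/J)^{c_0}.$$
This is false for large $N$. Hence $f_n\to0$.

(b) By Lemma B.1 there are $\epsilon>0$ and $n_0$ such that $\sigma_n+\delta_n<1$ whenever $n>n_0$ and $f_n<\epsilon$. In that case (B.2) gives $f_n>f_{n-1}$. So $f_n\ge\min(\epsilon,f_{n-1})$ for all $n>n_0$, and by induction $f_n\ge\min(\epsilon,f_{n_0})>0$.

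(c) By (a) and Lemma B.1, $\delta_n\to0$. Summing logarithms in (B.2) gives
$$\frac{\log h_n}{\log n}\to-\sigma,\qquad\frac{h_{\lfloor tn\rfloor}}{h_n}\to t^{-\sigma}\quad(t>0).\tag{B.4}$$
For a sufficiently large fixed integer $s$, Lemma B.1 gives
$$h_n\le\psi(s/n)+\sum_{i>s}\psi(i/n)e^{-(i-1)/2}\le\psi(s/n)+h_n/2 .$$
So $\psi(s/n)/h_n$ is bounded away from $0$ and $\infty$. The claim follows from (B.4) and the monotonicity of $\psi$. ∎

**Proof of Theorem 3.2.** Assume (H). Then $\psi$ is regularly varying at $0$ with index $\kappa\ge1$. The function $c$ is monotone and homogeneous, hence continuous on $(0,\infty)^2$. With $a_n=\psi(1/n)$, the measures $\mu_n$ of Lemma A.1 converge vaguely on $[0,\infty)^2$ to a nonzero $\kappa$-homogeneous measure $\mu$ with distribution function $c$.

Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $\psi(s/n)\le C(1+s)^{\kappa+1}\psi(1/n)$. Also $D_n\to0$. Lemma A.1 therefore yields
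$$\frac{p_n(r)}{n\psi(1/n)}\to\int\frac{x^{r-1}}{(r-1)!}e^{-x-y}\,d\mu.\tag{B.5}$$
In the coordinates $s=x+y$ and $q=x/s$, the measure $\mu$ is a constant multiple of $s^{\kappa-1}ds\,H(dq)$ for a probability measure $H$. This gives (3.1) and the formula for $c$. It also gives (3.1) for $\omega_r'$, with $1-q$ in place of $q$. In particular $\omega_2+\omega_2'=\kappa\ge1$.

The moments in (3.1) determine $H$. Both the symmetry of $c$ and the equality of all odds are equivalent to the invariance of $H$ under $q\mapsto1-q$.

Conversely, assume that the stated limits exist and that $\sigma=\omega_2+\omega_2'\ge1$. By Theorem 3.1(a), $D_n\to0$, and (B.4) holds. Take $a_n=h_n$. By Lemma B.1, the $\mu_n$ satisfy the growth bound of Lemma A.1 and are vaguely relatively compact.

Let $\mu$ be their limit along a subsequence $n_k$. By (B.4), the limit along $\lfloor tn_k\rfloor$ is $t^\sigma\mu(\cdot/t)$. Lemma A.1, applied to this second subsequence, gives
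$$\omega_r=t^\sigma\int\frac{(tx)^{r-1}}{(r-1)!}e^{-tx-ty}\,d\mu .$$
Multiplying by $z^{r-1}$ and summing, we obtain
$$\int e^{-t(1-z)x-ty}\,d\mu=t^{-\sigma}\sum_{r\ge1}\omega_rz^{r-1},\qquad t>0,\ 0<z<1 .$$
The left side is finite by the growth bound. So the Laplace transform of $\mu$ is prescribed on an open set, and all limit points coincide. Hence $\mu_n\to\mu$ and $\mu=t^\sigma\mu(\cdot/t)$.

The measure $\mu$ is nonzero because $\omega_1=1$. Being homogeneous and locally finite, it charges $[0,1]^2$, and it gives no mass to the lines $\{x=a\}$ and $\{y=a\}$ with $a>0$. Therefore
$$\frac{D(x/n,y/n)}{D(1/n,1/n)}\to\frac{\mu([0,x]\times[0,y])}{\mu([0,1]^2)},\qquad x,y>0 .$$
Monotonicity and the continuity of the limit allow us to replace $1/n$ by real $t\downarrow0$. This is (H). ∎

## Appendix C: Proofs for Section 4

Ranks do not depend on the margins, so the pairs $(\rho_n,\rho_n')$ are i.i.d. across blocks. In particular $N_r\sim\mathrm{Bin}(m,p_n(r))$.

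Under (E), the odds converge and $p_n(1)$ is of exact order $nD(1/n,1/n)$, by Theorem 2.3 or by (B.5). So $mp_n(1)\to\infty$, and Chebyshev's inequality gives
$$\frac{N_r}{mp_n(1)}\to\omega_r,\qquad\frac{N_r'}{mp_n(1)}\to\omega_r'\qquad\text{in probability.}\tag{C.1}$$

**Proof of Corollary 4.1.** (a) Each $N_r/m$ tends to $\mathbb P(\rho=r)$ in probability. So the criterion tends to zero at the true $\Pi$, and hence also at $\widehat\Pi$. By the triangle inequality, the probabilities (2.1) computed from $\widehat\Pi$ converge to the true ones. Thus $\widehat\Pi\to\Pi$ weakly in probability, and Theorem 2.3(c) applies.

(b) The first claim follows from (C.1). The limit of $(N_2+N_2')/N_1$ is below one if $\Lambda\ne0$, by Remark 2. Under (H) it equals $\kappa$. ∎

**Proof of Theorem 4.2.** (a) In a given block, let $E_r$ be the event that $\rho_n=r$ and that the observation with the largest $Y$ has $(U,V)\in[0,\tau]^2$. Define $E_r'$ with the variables exchanged. The probability of $E_r$ is given by (1.1), with the expectation restricted to $[0,\tau]^2$. By the assumed symmetry, $\mathbb P(E_r)=\mathbb P(E_r')$.

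Given that exactly one of these two events occurs, each therefore has probability $1/2$. The test computed from $E_r,E_r'$ in place of $\{\rho_n=r\},\{\rho_n'=r\}$ thus rejects with probability at most
$$\sum_{r\ge2}\frac{\alpha_0}{r(r-1)}=\alpha_0 .$$

For $\tau=1$ the two tests coincide. In general they coincide if every block has at least $\sqrt n$ values $U_i\le\tau$ and at least $\sqrt n$ values $V_i\le\tau$. Since $\sqrt n\le n\tau/2$, Chernoff's bound shows that this fails with probability at most $2me^{-n\tau/8}$.

(b) By Theorem 2.1 or Theorem 3.2, there is an $r\ge2$ with $\omega_r\ne\omega_r'$. Since $K_r\le N_r+N_r'$, Hoeffding's inequality gives
$$\pi_r\le2\exp\Big\{-\frac{(N_r-N_r')^2}{2(N_r+N_r')}\Big\}.$$
By (C.1), the right side tends to zero in probability. ∎
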